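# Learning Capacity from a Weighted Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alabdulmohsin showed that the mutual affinity between a hypothesis and a random training example is the best possible bound on the expected difference between true and empirical risks. This paper gives a short proof from the definitions. One minus the risk difference is a sum of weighted averages of two probabilities, and each average is at least the smaller of the two. This yields the bound, the extremal loss and the link with stability together, for random as well as deterministic losses. No lemma is required, and the data-processing inequality used in the original proof becomes a corollary. We also show that the equivalence between generalization and vanishing capacity requires uniformity over distributions.

## I. Introduction

We work in Vapnik's general setting of learning [1]. A learning machine $\mathcal L$ is given a training set $S_m=(Z_1,\dots,Z_m)$, drawn i.i.d. from a distribution $P$ on $\mathcal Z$, and returns a possibly random hypothesis $H$. The hypothesis is then assessed by a loss function $L:\mathcal Z\to[0,1]$. We call $L$ *admissible* if $S_m\to H\to L$ is a Markov chain. For example, the misclassification loss of a classifier built from $H$ is admissible, even if the construction uses additional coin tosses.

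Let $Z\sim P$ be independent of $(S_m,H,L)$. The true risk, the empirical risk and their difference are
$$
R=\mathbb E\,L(Z),\qquad R_{emp}=\mathbb E\,\frac1m\sum_{i=1}^m L(Z_i),\qquad \Delta(L)=R-R_{emp}. \tag{1}
$$
The main theorem of [2] (Theorem 1 there, with its distribution-free form in Theorem 2) identifies the largest value of $|\Delta(L)|$ as the *mutual affinity* between $H$ and a random training example. Its proof has four stages:

1. Differences of expectations are bounded by total variation (Lemma 3).
2. The theorem's bound is proved when the hypothesis is the loss itself (Corollary 1).
3. A data-processing inequality transfers the bound to $H$ (Lemmas 4–6).
4. A separate computation establishes tightness.

The later proof in [3] takes the same route; see also [4].

Shorter arguments are known for parts of the statement. Rodríguez-Gálvez et al. [5] and Aminian et al. [6] obtain total variation upper bounds for deterministic losses from Kantorovich–Rubinstein duality. The closest of these is [6, Props. 1 and 3], which writes the two risks as integrals against a product law and a joint law, as we do. Yeom et al. [7, Thm. 2] interpret a bounded loss as a randomized test of membership in the training set. Kulynych et al. [8] identify the advantage of the best membership test with a total variation distance by quoting the formula for the Bayes error.

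The proof below obtains the complete statement from one identity and quotes no result. Two choices make this possible. We condition on the hypothesis rather than on the loss, which removes stages 2 and 3. We also compute $1-\Delta$ rather than $\Delta$, which reduces stages 1 and 4 to a single comparison of two numbers. That comparison is the classical calculation of the least total error of a binary test, in the tradition of Neyman, Pearson and Le Cam (see [9]). A form of it appears, for another purpose, in Example 2 of [2]. The contribution is therefore a shorter derivation, with no new inequality. The saving over [2], [3] is substantial, while the saving over a proof that one could assemble from [6]–[8] is modest.

Sections II and III contain only definitions. Section IV proves the main theorem, and Section V derives data processing and the stability criterion from it. The Appendix treats arbitrary measurable spaces.

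## II. Notation

A learning machine consists of an observation space $\mathcal Z$ and, for each $m\ge1$, a hypothesis space $\mathcal H^{(m)}$ and a conditional law of $H$ given $S_m$. As in [2], these spaces are finite or countable in the body of the paper. The machine may depend on the order of its training examples.

We set $Z_{trn}=Z_J$, where $J$ is uniform on $\{1,\dots,m\}$ and independent of everything else. Thus $Z_{trn}\sim P$ and $R_{emp}=\mathbb E\,L(Z_{trn})$. Indicators are written $\mathbb I\{\cdot\}$.

## III. Fundamental Concepts

Both definitions in this section come from [2].

### A. Similarity and Distance

**Definition 1.** The *similarity* of two probability mass functions is $\langle p,q\rangle=\sum_a\min\{p(a),q(a)\}$. Their *total variation distance* is $1-\langle p,q\rangle$.

### B. Mutual Affinity

**Definition 2.** The *mutual affinity* $\mathcal I(X,Y)$ is the total variation distance between the joint law of $X$ and $Y$ and the product of their marginal laws.

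Throughout, we write
$$
p(h,z)=\mathbb P(H=h,\ Z_{trn}=z),\qquad q(h,z)=\mathbb P(H=h)\,P(z).
$$
These are the laws of $(H,Z_{trn})$ and $(H,Z)$, and $\mathcal I(Z_{trn},H)=1-\langle p,q\rangle$.

## IV. Main Results

**Theorem 1** ([2, Thm. 1]). *For every learning machine, every $m$ and $P$, and every admissible loss,*
$$
|R-R_{emp}|\le\mathcal I(Z_{trn},H).
$$
*Both values $R-R_{emp}=\pm\mathcal I(Z_{trn},H)$ are attained by $\{0,1\}$-valued losses determined by $H$.*

*Proof.* Let $\ell(h,z)=\mathbb E[L(z)\mid H=h]\in[0,1]$, ignoring hypotheses of probability zero. Given $H$, the loss is independent of $Z_{trn}$ and of $Z$, so $R_{emp}=\sum\ell p$ and $R=\sum\ell q$. Hence
$$
1-\Delta(L)=\sum_{h,z}\big[\ell\,p+(1-\ell)\,q\big]\ \ge\ \sum_{h,z}\min\{p,q\}=1-\mathcal I(Z_{trn},H). \tag{2}
$$
The admissible loss $L(z)=\mathbb I\{p(H,z)<q(H,z)\}$ gives equality in every term. Replacing any $L$ by $1-L$ preserves admissibility and changes the sign of $\Delta$. ∎

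The distribution-free statement is obtained by taking the worst case over $P$.

**Definition 3.** The *learning capacity* of $\mathcal L$ is $C^{(m)}(\mathcal L)=\sup_P\mathcal I(Z_{trn},H)$.

**Theorem 2** ([2, Thm. 2]). *$C^{(m)}(\mathcal L)$ is the least number that bounds $|R-R_{emp}|$ for all distributions and all admissible losses.*

*Proof.* Theorem 1 gives $\max_L|\Delta(L)|=\mathcal I(Z_{trn},H)$. Take the supremum over $P$. ∎

**Definition 4.** A machine has *finite capacity* [2] if $C^{(m)}(\mathcal L)\to0$ as $m\to\infty$. It *generalizes uniformly* [3] if $\sup_P\sup_L|\Delta(L)|\to0$.

**Theorem 3.** *Uniform generalization is equivalent to finite capacity.*

*Proof.* By Theorem 2, the two sequences in Definition 4 coincide. ∎

This is Theorem 3 of [2] with the quantifiers used in [3]. Read literally, Definition 6 of [2] asks only for convergence under each fixed $P$. Under that reading the equivalence fails, as the next example shows.

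**Example 1.** Let $\mathcal Z=\mathbb N$ and $H=S_m$, and let $N_z$ count the occurrences of $z$ in $S_m$. Since $\mathbb P(Z_{trn}=z\mid H)=N_z/m$,
$$
\langle p,q\rangle=\sum_z\mathbb E\min\{N_z/m,\ P(z)\}.
$$
Fix $P$. The term indexed by $z$ is at most $P(z)$ and tends to $P(z)$ by the law of large numbers. Dominated convergence gives $\langle p,q\rangle\to1$, so $\max_L|\Delta(L)|\to0$.

Now fix $m$ and let $P$ be uniform on $n$ points. At most $m$ of the counts are nonzero, so $\langle p,q\rangle\le m/n$. Letting $n\to\infty$ gives $C^{(m)}(\mathcal L)=1$ for every $m$.

The correct criterion for a fixed distribution is given in Theorem 4(b).

## V. Interpreting Learning Capacity

### A. Partial Ordering of Learning Machines

The three lemmas used in stage 3 of the original proof now follow from the theorem. The reasoning is the easy direction of Blackwell's comparison of experiments [10].

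**Corollary 1** (Data Processing). *If $A\to B\to C$ is a Markov chain, then $\mathcal I(A,C)\le\mathcal I(A,B)$.*

*Proof.* Regard $A$ as a training set of size one. Theorem 1 with hypothesis $C$ provides a loss $L$, determined by $C$, such that $\Delta(L)=\mathcal I(A,C)$. This loss is also admissible for the hypothesis $B$, and its risks (1) are unchanged. Thus $\Delta(L)\le\mathcal I(A,B)$. ∎

This is Lemma 6 of [2]. The chain $A\to(B,C)\to B$ always holds, and it gives Lemma 5 there: $\mathcal I(A,B)\le\mathcal I(A,(B,C))$. When $A\to B\to C$, the chain $A\to B\to(B,C)$ gives the reverse inequality, and hence Lemma 4. Finally, if two machines satisfy $S_m\to H_1\to H_2$ for every $P$, then $C^{(m)}(\mathcal L_2)\le C^{(m)}(\mathcal L_1)$.

### B. Learning Capacity and Stability

In [2], stability under $P$ is measured by the average similarity between the laws of $H$ before and after one training example is revealed:
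$$
s^{(m)}(P)=\sum_{z:\,P(z)>0}P(z)\,\big\langle\,\mathbb P(H=\cdot\,),\ \mathbb P(H=\cdot\mid Z_{trn}=z)\,\big\rangle .
$$
The machine is *stable* if $\inf_P s^{(m)}(P)\to1$.

**Theorem 4.**

*(a) A machine generalizes uniformly if and only if it is stable.*

*(b) For a fixed $P$, we have $s^{(m)}(P)\to1$ if and only if $\Delta(L_m)\to0$ for every choice of admissible losses $L_m$, one for each sample size.*

*Proof.* Moving $P(z)$ inside the minimum shows that $s^{(m)}(P)=\langle p,q\rangle$. By Theorem 1, $1-s^{(m)}(P)=\max_L|\Delta(L)|$. Taking the supremum over $P$ gives (a). Since the maximum is attained for each $m$, the same identity gives (b). ∎

## VI. Conclusions

The main theorem of [2] reduces to the fact that a weighted average of two numbers is at least their minimum. Equation (2) contains three statements:

1. Its inequality is the bound on the difference between the risks.
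2. Its equality case gives the loss that attains the bound.
3. Its right-hand side is the stability of the machine under $P$.

## Appendix: Proof of Theorem 1 on General Spaces

The proofs in [2] are written for countable spaces, with a remark that they extend. We give the extension here, using the membership experiment of [7]. Regular conditional distributions are not needed.

Let $\mathcal Z$ and $\mathcal H^{(m)}$ be measurable spaces. The similarity of two laws is the integral of the minimum of their densities with respect to any common dominating measure. An admissible loss has the form $L(z)=\lambda(\Theta,z)$, where $\lambda$ is jointly measurable with values in $[0,1]$ and $S_m\to H\to\Theta$ is a Markov chain. Deterministic losses correspond to $\Theta=H$.

Let $B$ be a fair bit independent of everything else. Set $X=Z_{trn}$ if $B=1$ and $X=Z$ if $B=0$, and define
$$
\eta=\eta(H,X)=\mathbb E[B\mid H,X],\qquad \ell=\mathbb E[L(X)\mid H,X].
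$$
With respect to the law of $(H,X)$, the laws of $(H,Z_{trn})$ and $(H,Z)$ have densities $2\eta$ and $2(1-\eta)$. Given $H$, the variable $\Theta$ is independent of $(B,X)$. Therefore $L(X)$ and $B$ are conditionally independent given $(H,X)$, and
$$
\begin{aligned}
1-\Delta(L)&=2\,\mathbb E\big[L(X)B+(1-L(X))(1-B)\big]\\
&=2\,\mathbb E\big[\ell\,\eta+(1-\ell)(1-\eta)\big]\\
&\ge2\,\mathbb E\min\{\eta,1-\eta\}=1-\mathcal I(Z_{trn},H).
\end{aligned}
$$
Equality holds for the admissible loss $L(z)=\mathbb I\{\eta(H,z)<1/2\}$, and replacing $L$ by $1-L$ gives the other sign. ∎
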